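\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\ba{\boldsymbol{\alpha}}
\def\bT{\boldsymbol{\Theta}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Lcal{\mathcal{L}}
\def\hC{\widehat{C}}
\def\hq{\widehat{q}}

\title{\bf A Short Proof of the Efficiency of Conformal $\alpha$-Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence-level allocation (COLA), due to Xu et al.\ (2025), divides a miscoverage budget among $K$ conformal prediction sets and intersects them. Its main guarantee is that the expected size of the result approaches that of the best population allocation. We give a short proof of this theorem, under the same assumptions and with a sharper rate that is free of $K$. The theorem's truncation assumption turns out to force all scores to rank the observations in the same way. The problem is then one-dimensional, and second moments suffice. Because this also shows that the assumption is restrictive, we give a separate short proof for the case where it holds only with high probability. That proof counts sparse rank vectors and needs no covering argument.
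\end{abstract}

\section{Introduction}

Split conformal prediction turns a pretrained nonconformity score into a prediction set with guaranteed coverage (Vovk et al., 2005). Let $Z_i=(X_i,Y_i)$, $i\in[n+1]$, be i.i.d.\ from a distribution $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subset\mathbb R$. The first $n$ points form the hold-out data $\mathcal D$, and the last is the test point. A score $S_k$ and a miscoverage level $\beta$ give the set
\[
\hC_k(x;\beta)=\{y:S_k(x,y)\le \hq_{k,\beta}\}.
\]
Here $\hq_{k,\beta}$ is the $r(\beta)$-th largest of $S_k(Z_1),\dots,S_k(Z_n)$, where $r(\beta)=\lfloor (n+1)\beta\rfloor$, and $\hq_{k,\beta}=\infty$ if $r(\beta)=0$.

When $K\ge2$ scores are available, Xu et al.\ (2025) propose to share a budget $\alpha\in(0,1)$ among them and intersect the resulting sets. Their method COLA-e chooses the shares that minimize the average size on $\mathcal D$. Let $R_n$ be the expected size of its output minus that of the oracle allocation. Their main efficiency result, Theorem~2 of that paper, states that under Assumptions~\ref{a1} and~\ref{a2} below,
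\begin{equation}\label{target}
R_n=O_p\left(mL_qL_s\sqrt{\frac{\log K}{n}}+M\sqrt{\frac{K\log n}{n}}\right).
\end{equation}
The original proof combines a uniform bound on empirical quantiles, a perturbation lemma for intersections of unions of intervals, a Lipschitz estimate in the allocation, and McDiarmid's inequality over a net of the simplex.

Our starting point is one of the assumptions, which says that raising small shares to a floor $l_\alpha$ leaves the intersection unchanged. Giving the whole budget to score $j$ then yields $\hC_j(x;\alpha)\subset\hC_k(x;l_\alpha)$. If two scores disagreed on a region of positive probability, the entire sample could fall in that region and break this inclusion. Hence all the scores generate essentially one nested family of sets, and only the largest share matters.

This note makes two contributions.
\begin{itemize}
\item Theorem~\ref{t1} proves \eqref{target} under the assumptions as stated, in the stronger form $R_n=O_p(L_qL_s/\sqrt n)$. Its only probabilistic tools are two variance bounds and Markov's inequality.
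\item Theorem~\ref{t2} allows the truncation identity for the conformal sets to fail with small probability, so that the scores can be complementary. It recovers \eqref{target}, with a constant that depends on $\alpha/l_\alpha$ when $m\ge2$, and reduces the dependence on $K$ to a logarithm.
\end{itemize}
The two proofs are independent. The first alone establishes the theorem of Xu et al.

\subsection{Related Work}

The closest work is Xu et al.\ (2025), to whom the method, the assumptions and \eqref{target} are due. We refer throughout to their November 2025 version, and we know of no other proof of \eqref{target}. COLA-e extends the selection rule of Yang and Kuchibhotla (2025), who apply the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality to each score and pass from quantiles to widths by continuity. Our second proof borrows that step. It also keeps two ingredients used by Xu et al.: the standard comparison for empirical risk minimizers, and the stability of an intersection of single intervals.

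Other ingredients are also known. The coverage of a split conformal set, given the data, is a uniform order statistic (Vovk, 2012; Angelopoulos et al., 2024, Section~4.1). Gupta et al.\ (2022) develop the view of a score as a nested family of sets. Bai et al.\ (2022) treat size minimization as empirical risk minimization. Li et al.\ (2026) allocate integer exclusion counts and prove an oracle inequality for a different, sequential procedure. What we add is the use of the truncation assumption to reduce the dimension of the problem.

\subsection{Organization and Notation}

\textbf{Organization.} Section~2 gives the setting and both theorems, and Section~3 concludes. Proofs and two examples are in the Supplementary Material.

\noindent\textbf{Notation.} We write $[K]=\{1,\dots,K\}$, $|A|$ for the Lebesgue measure of $A\subset\mathbb R$, and $\triangle$ for symmetric difference. For a function $f$ of $x$, put $P_nf=n^{-1}\sum_{i\le n}f(X_i)$ and $Pf=\int f\,dP$, with $\mathcal D$ held fixed. We abbreviate $l=l_\alpha$ and $L=L_qL_s$. As in Xu et al., the distribution and the scores $S_1,S_2,\dots$ are fixed, while $K$ may grow with $n$.

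\section{Efficiency of $\alpha$-Allocation}

\subsection{Oracle and Empirical Allocations}

Let $F_k$ be the distribution function of $S_k(Z_1)$. Put $q_{k,\beta}=\inf\{t:F_k(t)\ge1-\beta\}$ and $C_k(x;\beta)=\{y:S_k(x,y)\le q_{k,\beta}\}$. An allocation is a point of $\bT=\{\ba\in[0,\alpha]^K:\sum_k\alpha_k=\alpha\}$. It determines the sets
\[
C(x;\ba)=\bigcap_kC_k(x;\alpha_k),\qquad \hC(x;\ba)=\bigcap_k\hC_k(x;\alpha_k).
\]
The oracle allocation $\ba^*$ minimizes $\Lcal(\ba)=P|C(\cdot;\ba)|$. COLA-e takes any minimizer $\widehat\ba$ of $\Lcal_n(\ba)=P_n|\hC(\cdot;\ba)|$ and returns $\hC^{\rm e}(x)=\hC(x;\widehat\ba)$. Thus
\[
R_n=P|\hC^{\rm e}(\cdot)|-\Lcal(\ba^*).
\]
The assumptions of Xu et al.\ are as follows.

\begin{assumption}\label{a1}
For some constants $l$, $L_q$ and $M$:
\begin{itemize}
\item[(a)] Every $F_k$ is continuous.
\item[(b)] Every map $\beta\mapsto q_{k,\beta}$ is $L_q$-Lipschitz on $I=[l-\xi,\alpha+\xi]$, where $\xi\ge\sqrt{\log(2K)/(2n)}+(2-l)/n$.
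\item[(c)] For all $x$ and $\ba\in\bT$, the truncated levels $\alpha_k'=\max(\alpha_k,l)$ satisfy $C(x;\ba)=\bigcap_kC_k(x;\alpha_k')$ and $\hC(x;\ba)=\bigcap_k\hC_k(x;\alpha_k')$.
\item[(d)] $|C(x;\ba)|\le M$ for all $x$ and $\ba\in\bT$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a2}
For all $k$ and $x$:
\begin{itemize}
\item[(a)] Each set $\{y:S_k(x,y)\le t\}$ consists of at most $m$ intervals.
\item[(b)] Its measure is an $L_s$-Lipschitz function of $t$.
\end{itemize}
\end{assumption}

As in the original proof, it is understood that $l\le\alpha$ and $I\subset[0,1]$. In particular $l\ge\xi>1/n$, so $\hq_{k,\beta}$ is an observed score for every $\beta\in[l,\alpha]$. The second identity in Assumption~\ref{a1}(c) involves the data, and we need it only almost surely.

Both proofs use two immediate facts. First, Assumptions~\ref{a1}(b) and~\ref{a2}(b) give
\begin{equation}\label{lip}
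|C_k(x;\beta)\,\triangle\, C_k(x;\gamma)|\le L|\beta-\gamma|,\qquad \beta,\gamma\in I.
\end{equation}
Second, the realized miscoverage $U_k(\beta)=1-F_k(\hq_{k,\beta})$ is the $r(\beta)$-th smallest of the $n$ independent uniform variables $1-F_k(S_k(Z_i))$, and is $0$ when $r(\beta)=0$.

\subsection{Efficiency via a Common Ranking}

We first treat the assumptions as stated.

\begin{theorem}[Efficiency of COLA-e]\label{t1}
Under Assumptions~\ref{a1} and~\ref{a2}(b), for every $t>0$,
\begin{equation}\label{tail}
\P\left(|R_n|>\frac{tL_qL_s}{\sqrt n}\right)\le\frac2t+\frac1{n\xi^2}.
\end{equation}
Moreover, $R_n=O_p(L_qL_s/\sqrt n)$ and $\P\big(Y_{n+1}\in\hC^{\rm e}(X_{n+1})\big)\ge1-\alpha$.
\end{theorem}

Since $m\ge1$ and $K\ge2$, this implies \eqref{target}. The bound is two-sided, holds for every empirical minimizer, and hides no dependence on $K$, $m$, $M$ or $l$. Together with the coverage statement, it gives what Xu et al.\ call asymptotically optimal allocation.

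\subsection{Efficiency via Sparse Allocations}

The proof of Theorem~\ref{t1} shows that, under Assumption~\ref{a1}(c), the oracle gains nothing from having several scores. It is therefore natural to ask for the identity on the conformal sets only with high probability. The scores may then differ, but only a few need receive any budget. Put
\[
s=\min\{K,\lceil\alpha/l\rceil\},\qquad N=\min\{(n+1)^K,(Kn+1)^s\},
\]
and let $\kappa=2$ if $m=1$ and $\kappa=s$ otherwise.

\begin{theorem}[Efficiency under relaxed truncation]\label{t2}
Let Assumptions~\ref{a1} and~\ref{a2} hold, except that the second identity in Assumption~\ref{a1}(c) is required only on an event $E_n$. Let $\delta\in(0,1)$ be such that $\epsilon:=\sqrt{\log(2K/\delta)/(2n)}+1/n\le\xi$. Then, with probability at least $\P(E_n)-2\delta$,
\[
|R_n|\le3\kappa L_qL_s\,\epsilon+M\sqrt{\frac{2\log(2N/\delta)}{n}}
\]
and $\P\big(Y_{n+1}\in\hC^{\rm e}(X_{n+1})\mid\mathcal D\big)\ge1-\alpha-s\epsilon$.
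\end{theorem}

The proviso $\epsilon\le\xi$ is slightly weaker than one imposed in the course of the original proof. Suppose that it holds eventually for each $\delta$, and that $\P(E_n)\to1$. Since $\kappa$ is bounded and $\log N\le K\log(n+1)$, we again obtain \eqref{target}. The other bound on $N$ gives $R_n=O_p(\sqrt{\log(Kn)/n})$.

\begin{remark}
For $m\ge2$, Theorem~\ref{t2} has the factor $s$ where \eqref{target} has $m$. The latter comes from Lemma~2(ii) of Xu et al., which asserts that changing each of $K$ unions of $m$ intervals by measure $c$ changes their intersection by at most $4mc$. That lemma is false: deleting $(k-1,k)$ from the $k$-th of $K$ copies of $[0,K]$ has $m=2$ and $c=1$, yet changes the intersection by $K$. Section~\ref{sb1} shows that, in the relaxed setting, dependence on $\alpha/l$ cannot be avoided.
\end{remark}

\section{Conclusion and Future Work}

The efficiency theorem for COLA-e follows from a reduction of dimension. The truncation assumption leaves one effective parameter when it holds almost surely, and at most $\lceil\alpha/l\rceil$ active scores when it holds with high probability. It would be useful to find the correct size and coverage rates without this assumption. Section~\ref{sb2} shows that coverage can then collapse for polynomially many scores.

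\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{t1}}

We use one lemma, which is proved after the theorem.

\begin{lemma}\label{rank}
Under Assumption~\ref{a1}, for every $z\in\mathcal X\times\mathcal Y$, the value $p(z)=1-F_k(S_k(z))$ does not depend on $k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t1}]
By Lemma~\ref{rank}, the functions $U_k$ coincide; call them $U$. For $\beta\in[l,\alpha]$, the uniform order statistic $U(\beta)$ has mean $r(\beta)/(n+1)$ and variance at most $1/(4n)$. Hence
\begin{equation}\label{var}
\E\{U(\beta)-\beta\}^2\le\frac1{4n}+\frac1{(n+1)^2}\le\frac1{2n}.
\end{equation}
So the event $G=\{U(l)>l-\xi,\ U(\alpha)<\alpha+\xi\}$ has probability at least $1-1/(n\xi^2)$.

We first express all sizes through $h_\beta(x)=|C_1(x;\beta)|$, which is nonincreasing and $L$-Lipschitz in $\beta\in I$ by \eqref{lip}. Given thresholds $t_1,\dots,t_K$, let $\beta=\max_k\{1-F_k(t_k)\}$. Monotonicity of the $F_k$ gives
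\begin{equation}\label{sand}
\{y:p(x,y)>\beta\}\subset\bigcap_k\{y:S_k(x,y)\le t_k\}\subset\{y:p(x,y)\ge\beta\}.
\end{equation}
Suppose that $\beta$ is interior to $I$. For small $u>0$, the left set contains $C_1(x;\beta+u)$ and the right set lies in $C_1(x;\beta-u)$. Letting $u\downarrow0$ shows that the middle set has measure $h_\beta(x)$. By Assumption~\ref{a1}(c), with $b=\max_k\alpha_k'\in[l,\alpha]$, we get
\[
|C(x;\ba)|=h_b(x)\qquad\text{and, on $G$,}\qquad|\hC(x;\ba)|=h_{U(b)}(x).
\]
In particular, $\Lcal(\ba^*)=Ph_\alpha\le M$.

Next, put $B=U(\max_k\widehat\alpha_k')$ and $V=U(\alpha)$, so that $B\le V$. On $G$ we have $R_n=Ph_B-Ph_\alpha$. Comparing $\widehat\ba$ with $(\alpha,0,\dots,0)$ gives $P_nh_B\le P_nh_V$, and therefore
\[
0\le P(h_B-h_V)\le(P-P_n)(h_B-h_V)\le W:=\int_I\big|(P_n-P)\dot h_\beta\big|\,d\beta .
\]
Here $\dot h_\beta(x)\in[-L,0]$ is the upper right derivative in $\beta$, and we used $h_V-h_B=\int_B^V\dot h_\beta\,d\beta$. For fixed $\beta$, the variable $(P_n-P)\dot h_\beta$ is centered with variance at most $L^2/(4n)$, so $\E W\le L/(2\sqrt n)$. Thus, on $G$,
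\[
|R_n|\le W+L|V-\alpha|.
\]
By \eqref{var}, the right side has mean at most $2L/\sqrt n$, and Markov's inequality yields \eqref{tail}.

The argument used the Lipschitz condition only for $S_1$. That condition does not change with $n$, so in \eqref{tail} we may keep the positive value of $\xi$ supplied by any one sample size. This gives $R_n=O_p(L/\sqrt n)$.

Finally, by \eqref{sand}, the test point is covered whenever $p(Z_{n+1})>V$. Since $p(Z_{n+1})$ is uniform and independent of $V$, this has probability $1-\E V\ge1-\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{rank}]
Fix $z=(x,y)$ and $j\ne k$. A conformal set at level $0$ is all of $\mathcal Y$. Assumption~\ref{a1}(c), with the whole budget on score $j$, therefore gives $\hC_j(x;\alpha)\subset\hC_k(x;l)$ almost surely. Let
\[
A=\{z':S_j(z')\ge S_j(z),\ S_k(z')<S_k(z)\}.
\]
If $Z_1,\dots,Z_n$ all lie in $A$, then $y\in\hC_j(x;\alpha)\setminus\hC_k(x;l)$, because both thresholds are observed scores. Hence $P(A)^n=0$, so $P(A)=0$. By continuity of $F_j$ and $F_k$,
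\[
F_k(S_k(z))=\P\{S_k(Z_1)<S_k(z)\}\le\P\{S_j(Z_1)<S_j(z)\}=F_j(S_j(z)).
\]
Exchanging $j$ and $k$ gives equality.
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}

We use two classical inequalities for $n$ i.i.d.\ observations. The DKW inequality states that the empirical distribution function satisfies $\P(\|\widehat F-F\|_\infty>u)\le2e^{-2nu^2}$ (Massart, 1990). Hoeffding's inequality states that $\P(|(P_n-P)f|>Mu)\le2e^{-2nu^2}$ for a fixed $f$ with values in $[0,M]$ (Hoeffding, 1963).

\begin{proof}[Proof of Theorem~\ref{t2}]
We first make the allocations sparse. If two coordinates of $\ba$ lie in $(0,l)$, move budget from one to the other until one of them reaches $0$ or $l$. The truncated levels do not change, so neither does $C(\cdot;\ba)$ nor, on $E_n$, $\hC(\cdot;\ba)$. Repeating this leaves at most one coordinate in $(0,l)$, and hence at most $s$ nonzero coordinates. We may thus assume that $\ba^*$ and $\widehat\ba$ belong to the set $\bT_s$ of allocations with at most $s$ nonzero coordinates.

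Next, we compare the conformal and oracle sets. Apply DKW to each of the $K$ uniform samples, and note that $|r(\beta)/n-\beta|\le1/n$. With probability at least $1-\delta$,
\begin{equation}\label{dkw}
|U_k(\beta)-\beta|\le\epsilon\qquad\text{for all }k\in[K],\ \beta\in[0,\alpha].
\end{equation}
Work on the intersection of this event with $E_n$. Almost surely $F_k^{-1}(F_k(S_k(Z_i)))=S_k(Z_i)$ for all $k$ and $i$. Hence $\hC_k(x;\beta)=C_k(x;U_k(\beta))$ for $\beta\in[l,\alpha]$, and by \eqref{lip} the set
\[
D_k=\hC_k(x;\alpha_k')\,\triangle\,C_k(x;\alpha_k')
\]
has measure at most $L\epsilon$.

Suppose that $y$ lies in exactly one of $\hC(x;\ba)$ and $C(x;\ba)$. By Assumption~\ref{a1}(c), it lies in every truncated factor of that intersection. It is also excluded by some untruncated factor of the other, say the $k$-th. Truncation only shrinks a factor, so $y\in D_k$. Moreover $\alpha_k>0$, because $\hC_k(x;0)=\mathcal Y$ and $C_k(x;0)\supset\hC_k(x;l)$. For $\ba\in\bT_s$, the two intersections therefore differ by measure at most $sL\epsilon$. If $m=1$, each is the intersection of just two of its truncated factors, so each set difference has measure at most $2L\epsilon$. In both cases,
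\begin{equation}\label{comp}
\big||\hC(x;\ba)|-|C(x;\ba)|\big|\le\eta:=\kappa L\epsilon\qquad\text{for all }x\text{ and }\ba\in\bT_s.
\end{equation}

Finally, we count. The set $\hC(\cdot;\ba)$ depends on $\ba$ only through the vector $(r(\alpha_k))_{k\in[K]}$ in $\{0,\dots,n\}^K$. On $\bT_s$ this vector has at most $s$ nonzero entries, so it takes at most $N$ values. Choose in advance one allocation for each value, with $\ba^*$ representing its own. We may assume that $\widehat\ba$ is one of these representatives. By Hoeffding's inequality, outside an event of probability $\delta$, every representative satisfies
\[
\big|(P_n-P)|C(\cdot;\ba)|\big|\le\zeta:=M\sqrt{\log(2N/\delta)/(2n)},
\]
and hence $|\Lcal_n(\ba)-\Lcal(\ba)|\le\eta+\zeta$ by \eqref{comp}. Since $\Lcal_n(\widehat\ba)\le\Lcal_n(\ba^*)$, it follows that $0\le\Lcal(\widehat\ba)-\Lcal(\ba^*)\le2\eta+2\zeta$. One more use of \eqref{comp} gives $|R_n|\le3\eta+2\zeta$, as claimed. By \eqref{dkw}, the miscoverage given $\mathcal D$ is at most $\sum_{k:\widehat\alpha_k>0}U_k(\widehat\alpha_k)\le\alpha+s\epsilon$.
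\end{proof}

\section{Additional Examples}

These examples are not used in the proofs. In both, there are no covariates and $Y$ is uniform on $[0,1]$.

\subsection{Dependence on the Truncation Level}\label{sb1}

We show that $\kappa$ in Theorem~\ref{t2} cannot be replaced by an absolute multiple of $m$. That theorem is a finite-sample statement, so the scores may depend on $n$.

Fix $K$, take $n$ large, and put $a=\alpha/K$, $w=(Kn)^{-1/2}$ and $\mathcal Y=[0,2K+1]$. Let $-S_k(y)=y$ outside the cell $T_k=(2k-1,2k+1]$. On $T_k$, let $-S_k$ increase linearly from $a+w-Kw$ to $a+w$. We can take
\[
m=2,\quad L_q=1,\quad L_s=1+2\sqrt{n/K},\quad M=2K+1,\quad l=a/2,\quad \xi=\min(l,1-\alpha).
\]
A level at most $l$ removes only an initial part of $[0,1]$, which the largest share removes anyway. So the first identity in Assumption~\ref{a1}(c) holds. All $U_k$ coincide, so the second holds on $\{U_1(l)<a+w-Kw\}$, whose probability tends to one.

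The set $C(\ba)$ retains a part of $T_k$ of length $2\min\{1,(a+w-\alpha_k)_+/(Kw)\}$. Since $\sum_k(a+w-\alpha_k)=Kw$, we have $\Lcal(\ba^*)\ge2$. If $U_1(a)>a+w$, however, the conformal set with equal shares misses every cell, so $R_n\le-1$. By asymptotic normality of sample quantiles, this event has limiting probability
\[
1-\Phi\big(\{\alpha(1-a)\}^{-1/2}\big)\ge1-\Phi\big(\sqrt{2/\alpha}\big)>0,
\]
where $\Phi$ is the standard normal distribution function. Meanwhile the rate in \eqref{target} tends to $4\sqrt{(\log K)/K}$ as $n\to\infty$, which is arbitrarily small for large $K$.

\subsection{Coverage without Truncation}\label{sb2}

Theorem~1 of Xu et al.\ bounds the coverage deficit by $O(\sqrt{\log(Kn)/n})$ for arbitrary i.i.d.\ data. For fixed $K$ this follows from DKW, since the miscoverage given $\mathcal D$ is at most $\alpha+\sum_k\|\widehat F_k-F_k\|_\infty$, whose mean is $\alpha+O(K/\sqrt n)$. For growing $K$ it can fail.

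Take $\mathcal Y=[0,1]$, and split the binary digits of $Y$ to form independent uniform scores $S_1(Y),S_2(Y),\dots$. Let $K=n^2$, and form $r=r(\alpha)$ disjoint groups of $n$ scores. In group $j$, give the share $1/(n+1)$ to the score with the smallest sample maximum, and call that maximum $H_j$. Assign any remaining budget arbitrarily. The resulting set has size at most $\prod_jH_j$, and hence so does $\hC^{\rm e}$.

The $H_j$ are independent, and $H_j^n$ is the minimum of $n$ independent uniform variables. Jensen's inequality gives $\E H_j\le(n+1)^{-1/n}$. Size equals coverage in this example, so
\[
\P(Y_{n+1}\in\hC^{\rm e})\le(n+1)^{-r/n}\longrightarrow0,
\]
although $\log(Kn)/n\to0$.

\end{document}
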